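# Tight Limits on Formulations for Two Level Network Design Problems with Transition Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** The Two Level Network Design Problem with Intermediate Facilities (TLNDF) asks for a cheapest tree of primary and secondary cables, with a facility wherever the technology changes. Gollowitzer, Gouveia and Ljubić gave several formulations for it, the strongest of which is based on node splitting. We determine how far this model can be improved by formulations whose constraints do not depend on the costs.

Suppose that a primary cable costs at most $\rho$ times as much as a secondary one. We show that the worst-case gap of the node-splitting model is exactly $\rho$ times that of the directed cut model for Steiner trees. Our main result extends this identity to all polynomial-size formulations: their best possible gap is exactly $\rho$ times the best possible gap for Steiner trees. Without Steiner nodes the threshold is $\rho$. Any fixed smaller gap requires size $2^{\Omega(n)}$ on some $n$-node graphs of maximum degree three. For a suitable choice of customers, it requires size $2^{\Omega(\tau)}$ on every connected planar graph of large treewidth $\tau$. Exact formulations match both exponents up to constant factors. The lower bounds hold for linear and semidefinite formulations, with proportional cable costs and the same facility cost at every node.

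## 1 Introduction

An access network that mixes fiber and copper needs a converter wherever a copper line branches off the fiber. Gollowitzer, Gouveia and Ljubić [11] model the design of such networks as the TLNDF. They derive increasingly strong inequalities that couple cables to facilities. The strongest come from a graph in which each node is split into a primary and a secondary copy. We ask how much more any reformulation can achieve.

There is a trivial benchmark. Suppose that fiber costs at most $\rho$ times as much as copper. Ignore the facilities, treat all customers alike, and solve a relaxation of the resulting Steiner tree problem at copper prices. Since any tree can be built entirely in fiber, this bound loses at most $\rho$ times the gap of the Steiner tree relaxation.

In the worst case this benchmark is optimal. The node-splitting model does not improve on it (Theorem 1), and neither does any polynomial-size formulation with cost-independent constraints (Theorem 2). Without Steiner nodes, we determine the size needed for a fixed gap below $\rho$, up to constant factors in the exponent (Theorem 3). Unless P = NP, efficiently separable families of cuts cannot reach such a gap either (Theorem 4).

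The obstruction is that a secondary path can cut primary customers off from the root. We use this to build networks in which copper pays off only if a single facility can serve many groups of customers. No solution achieves this, but small relaxations cannot rule it out. To obtain the exact product with the Steiner tree gap, whose value is unknown, we turn any good TLNDF formulation into a good Steiner tree formulation.

### 1.1 Problem Definition

**Definition 1 (TLNDF [11]).** A *network* consists of a connected undirected graph $G=(V,E)$, a root $r$, and disjoint sets $P,S\subseteq V\setminus\{r\}$ of *primary* and *secondary customers*. The other nodes are *Steiner nodes*. A *solution* is a tree, directed away from $r$, whose arcs are labeled primary or secondary, such that

(T) the tree contains $r$ and all customers, and

(P) the primary arcs form a subtree that contains $r$ and $P$.

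A node of the primary subtree with an outgoing secondary arc is a *transition node*. An edge $e$ costs $c^1_e$ or $c^2_e$ according to its label, where $c^1_e\ge c^2_e\ge0$. The facility at a transition node $i$ costs $f_i\ge0$. The minimum total cost is denoted by OPT.

Throughout, $\rho>1$ is fixed. Costs are *$\rho$-bounded* if $c^1\le\rho c^2$. They are *simple* if $c^1=\rho c^2$ and all $f_i$ are equal. In that case we call $c^2_e$ the *length* of $e$.

We add three remarks. i) The definition in [11] also allows primary arcs below secondary ones, but, as noted there, this never helps. ii) Our lower bounds use the requirement that a solution is a tree. They do not apply if both technologies may enter the same node. iii) The benchmarks of [11] are 4-bounded. Our instances are worst cases with many edges of length zero, so they do not contradict the good results reported there.

### Literature Review

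Balakrishnan et al. [2] analyzed two level network design without transition costs and obtained approximation guarantees that do not depend on $\rho$. Current [7] considered transition facilities along a single primary path. The TLNDF was introduced in [11]. In [12], the same authors show that a compact flow model gives the same bound as the node-splitting model. We know of no earlier bound on the worst-case gap of these models, or on the size of approximate formulations for the TLNDF.

Connecting two terminal sets by disjoint connected subgraphs is NP-hard when one set has two nodes [14], and also on planar graphs [13]. These are the hardness results closest to ours. Our construction passes through paths with forbidden pairs of nodes, studied by Gabow et al. [10]. It uses standard devices for planar formulas [15, 17].

Size bounds for arbitrary formulations go back to Yannakakis [23]. We use three as black boxes: the bound of Braun and Pokutta [4] for matchings, its semidefinite analogue [18], and the bound of Pelleriti and Pokutta [19] for parity equations. The last two are recent preprints, and we need them only for the semidefinite statements and for Theorem 3 i). Aboulker et al. [1] used grid minors to obtain bounds exponential in the treewidth for exact formulations of the correlation polytope.

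## 2 Formulations and Their Gaps

### 2.1 Size and Gap

A convex set has *linear size* at most $\sigma$ if it is an affine image of a polyhedron with $\sigma$ inequalities. It has *semidefinite size* at most $\sigma$ if it is an affine image of the solution set of a linear matrix inequality of order $\sigma$. Equations are not counted. Unless specified otherwise, our statements hold for either notion, used consistently.

Taking affine images and adding equations do not increase the size. Adding an inequality increases it by at most one. The convex hull of $q$ nonempty bounded sets of size at most $\sigma$ has size at most $q(\sigma+1)$, by the construction of Balas [3]: homogenize each description with a multiplier $\lambda_i\ge0$ and require $\sum_i\lambda_i=1$. This works for both notions, because a description with $\lambda_i=0$ yields recession directions, whose image is zero by boundedness.

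Let $A$ contain both orientations of each edge. As in [11], we encode a solution by the incidence vectors $x^1,x^2,z$ of its primary arcs, secondary arcs and transition nodes.

**Definition 2.** A *formulation* for a network is a convex set $F$ of points $(x^1,x^2,z)$ with entries in $[0,1]$ that contains all solutions. Its *bound* $v(F)$ is the infimum of the cost over $F$. It has *gap at most $\gamma$* for a class of costs if $\mathrm{OPT}\le\gamma\,v(F)$ for all costs in the class.

Thus $F$ may depend arbitrarily on $G,r,P,S$ and $\rho$, and its description may use any auxiliary variables. The gap of a family of formulations, one per network, is the supremum of their gaps. The family is *compact* if its size is polynomial in $n=|V|$.

We use the same terms for the Steiner tree problem. There a formulation is a bounded convex subset of $\mathbb R^E_{\ge0}$ that contains all trees connecting the root to the terminals. We write $\mathrm{St}(\ell)$ for the minimum length of such a tree under lengths $\ell\ge0$.

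**Lemma 1.** *A Steiner tree formulation for the terminals $P\cup S$ with size $\sigma$ and gap $\alpha$ yields a TLNDF formulation with size $\sigma+O(|E|)$ and gap at most $\rho\alpha$ for $\rho$-bounded costs.*

*Proof.* Require that the vector $(x^1_{ij}+x^1_{ji}+x^2_{ij}+x^2_{ji})_{\{i,j\}\in E}$ lies in the given formulation. The resulting bound is at least $\mathrm{St}(c^2)/\alpha$. A tree of primary arcs needs no facility, so $\mathrm{OPT}\le\rho\,\mathrm{St}(c^2)$. □

### 2.2 The Node-Splitting Model

The relaxation *SA* of [11] can be stated in terms of flows. Give each node $i$ two copies $i'$ and $i''$. Give the arcs $i'j'$, $i''j''$ and $i'i''$ the capacities $x^1_{ij}$, $x^2_{ij}$ and $z_i$, respectively. Arcs of $A$ entering $r$ are not used. A point belongs to *SA* if

i) a unit flow can be sent from $r'$ to $i'$ for each $i\in P$,

ii) a unit flow can be sent from $r'$ to $\{i',i''\}$ for each $i\in S$, and

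iii) $(x^1+x^2)(\delta^-(i))\le1$ for each $i\in V$, where $\delta^-(i)$ is the set of arcs entering $i$.

The *directed cut model* for Steiner trees is the one-technology version. It asks for arc capacities with in-degree at most one that admit a unit flow to each terminal. Both models are compact. Let $\beta$ be the gap of the directed cut model. It is known that $\beta<2$ [6], and that the model is exact without Steiner nodes [9].

### 2.3 Two Hard Families of Formulas

We rely on the following results.

**Fact 1** ([4, Theorem 3.1] and [18]). *Fix $0<\theta<1$ and let $m$ be even. Consider the matrix with entries $|M\cap\delta(U)|-\theta$, indexed by the odd node sets $U$ and the perfect matchings $M$ of the complete graph on $m$ nodes. Its nonnegative rank and its positive semidefinite rank are $2^{\Omega(m)}$.*

**Fact 2** ([19, Main Theorem 2] with $\Delta=1/4$). *There is an integer $d$ such that, for every large multiple $m$ of $d$, there is a system $D\xi=b$ of $m$ equations over $\mathbb F_2$ with the following properties. Each equation has three variables, each variable occurs $d$ times, and every assignment violates more than $m/4$ equations. Fix $0<\eta\le1/4$. Suppose that a convex set contains a point for each assignment, and that for each $b'\in b+\operatorname{im}D$ some affine function counts the violated equations of $D\xi=b'$ at these points and is at least $\eta m$ on the whole set. Then the set has size $2^{\Omega(m)}$.*

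We put both facts into a common form. A *formula* is a conjunction of clauses with two or three literals each, repetitions allowed. Some of its variables are *marked*. Let $\mathcal U(\Phi)$ be the set of satisfying assignments of $\Phi$, restricted to the marked variables.

A *layout of side $L$* of a graph is a plane drawing in an $L\times L$ array of unit squares, each containing $O(1)$ nodes and $O(1)$ pieces of edges. A layout of a formula is a layout of its variable-clause incidence graph.

**Lemma 2.** *There are two families of formulas $\Phi_m$, each indexed by the large multiples of a fixed integer. In the sparse family, $\Phi_m$ has $O(m)$ variables and clauses. In the planar family, $\Phi_m$ has a layout of side $O(m)$. In both, there is a set $W_m$ of at most $2^m$ nonnegative weight vectors on the marked variables such that:*

i) *$w\cdot u\ge1$ for all $w\in W_m$ and $u\in\mathcal U(\Phi_m)$.*

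ii) *For each $0<\theta<1$ there is $c>0$ such that, for large $m$, every convex set of size at most $2^{cm}$ containing $\mathcal U(\Phi_m)$ has a point $u$ with $w\cdot u<\theta$ for some $w\in W_m$.*

*Proof.* The relation $o=\mathrm{NAND}(a,b)$ is expressed by $(a\vee o)$, $(b\vee o)$ and $(\bar a\vee\bar b\vee\bar o)$. These clauses can be drawn inside a triangle with corners $a,b,o$. The relation $o=a\oplus b$ is expressed by
$$n_1=\mathrm{NAND}(a,b),\quad n_2=\mathrm{NAND}(a,n_1),\quad n_3=\mathrm{NAND}(n_1,b),\quad o=\mathrm{NAND}(n_2,n_3).$$
The four triangles again fit without overlap into a triangle with corners $a,b,o$.

*The sparse family.* Take the system of Fact 2. For each row $j$ and $a\in\{0,1\}$, introduce a marked variable $u_{j,a}$ that is true exactly when $(D\xi)_j=a$. This takes $O(m)$ clauses. For each $b'\in b+\operatorname{im}D$, put weight $4/m$ on the variables $u_{j,a}$ with $a\ne b'_j$ and weight zero on the others. Then $w\cdot u$ is $4/m$ times the number of violated equations of $D\xi=b'$. Both claims follow from Fact 2 with $\eta=\theta/4$.

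*The planar family.* For $1\le i<j\le m$, place a cell with a marked variable $u_{ij}$ at position $(i,j)$. Wire $i$ runs horizontally through the cells $(1,i),\dots,(i-1,i)$, turns at $(i,i)$, and runs vertically through $(i,i+1),\dots,(i,m)$. The cells divide a wire into segments, and each segment is a variable. The first segment is fixed to 0 and the last to 1.

Consider a cell with marked variable $u$ and segments $a,b,a',b'$ on its left, bottom, right and top. We impose
$$p=a\oplus u,\quad q=u\oplus b,\quad h=p\oplus q,\quad b'=p\oplus h,\quad a'=h\oplus q.$$
The last three relations form the usual crossover (cf. [17]), so $a'=a\oplus u$ and $b'=b\oplus u$. The five triangles do not overlap if we scale the cell to $[0,6]^2$ and place $a,b,a',b',u,p,q,h$ at
$$(0,3),\ (3,0),\ (6,3),\ (3,6),\ (1,1),\ (2,3),\ (3,2),\ (4,4).$$
This gives a layout of side $O(m)$.

Now $\mathcal U(\Phi_m)$ consists of the edge sets of the complete graph in which all degrees are odd. Each of them meets $\delta(U)$ for every odd set $U$. Taking the incidence vectors of these cuts as $W_m$ gives i).

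All perfect matchings belong to $\mathcal U(\Phi_m)$. Suppose that a set of size $\sigma$ contains them and satisfies $w\cdot u\ge\theta$ for all $w\in W_m$. By the factorization theorem [5, 23], the corresponding rank of the matrix in Fact 1 is at most $\sigma+1$. This gives ii). □

## 3 The Guarded Network

In this section we translate formulas into networks. We first encode satisfying assignments as paths that avoid certain pairs of nodes. We then use primary customers to force secondary paths to avoid these pairs.

### 3.1 Track Systems

**Definition 3.** A *track system* is a loopless multigraph $K$ of maximum degree three, with two specified nodes $s,t$ of degree one. Its edges are divided into *tracks* and *conflicts*. The tracks form a connected spanning subgraph, and each end of a conflict is incident with two tracks. A *route* is an $s$-$t$ path of tracks. It is *valid* if it does not contain both ends of any conflict. Some tracks are *marked*, and each marked track has a specified end that lies on every route.

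We write $u(Q)$ for the incidence vector of a route $Q$ on the marked tracks. We call $K$ *plane* if it is drawn without crossings with $s$ and $t$ on the outer face. A *grid drawing of side $L$* is a subdivision of $K$ contained in the $L\times L$ grid, with $s$ and $t$ on opposite borders.

**Lemma 3.** *For every formula $\Phi$ there is a track system of size $O(|\Phi|)$, with one marked track per marked variable, such that*
$$\{u(Q): Q\text{ is a valid route}\}=\mathcal U(\Phi).\tag{1}$$
*Given a layout of $\Phi$ of side $L$, one can instead construct, in time polynomial in $L$, a plane track system that satisfies (1) and has a grid drawing of side $O(L)$.*

*Proof.* As in [15], replace each variable with more than three occurrences by one copy per occurrence, and force the copies to be equal by a cycle of implications. One copy inherits the mark, if there is one. If a layout is given, order the copies as the occurrences are ordered around the variable. Now each variable occurs at most three times.

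A *switch* consists of an entry and an exit joined by two paths of tracks, its *sides*. A *port* is an inner node of a side that represents an occurrence of a variable. We build one block for each variable and each clause.

i) A variable is a switch with a true side and a false side. Each positive occurrence has a port on the false side, and each negative occurrence has a port on the true side. If the variable is marked, we mark the first track of the true side and specify the entry as its end.

ii) A clause with two literals is a switch with one port on each side.

iii) A clause with three literals is a switch whose upper side carries one port. Its lower side is replaced by two inner switches in series, joined to each other and to the entry and exit by tracks. Each inner switch has a port on its lower side and one inner node on its upper side. These two upper nodes are joined by a conflict.

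A valid route uses at least one port of each clause block. Conversely, a clause block can be crossed using any prescribed port and no other, while respecting its internal conflict.

Join the two ports of each occurrence by a conflict, and connect all blocks in series from $s$ to $t$ by tracks. A route defines an assignment through its choice of sides in the variable blocks. It uses a port of a variable block exactly when the corresponding literal is false. Hence a valid route selects a true literal in each clause, and every satisfying assignment yields a valid route. This proves (1).

Now suppose that a layout is given. Each block can be drawn in a small disc with its entry, exit and ports on the boundary. It has at most three ports, so after a reflection their cyclic order matches the layout. Draw the conflicts between blocks along the edges of the layout.

Next draw a simple curve from $s$ to $t$ that visits the squares row by row and passes through each disc from entry to exit. Outside the discs, this curve provides the connecting tracks. Only finitely many pictures occur in a square up to homeomorphism, so the curve can be chosen to cross conflicts $O(1)$ times per square.

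At a crossing with a conflict $pq$, insert a switch into the curve, with an inner node $p'$ on the side facing $p$ and an inner node $q'$ on the other side. Replace $pq$ by the conflicts $pp'$ and $q'q$. A route can cross this switch and respect both new conflicts exactly when it misses $p$ or $q$. So the crossings can be removed one at a time without affecting (1).

The result is plane and has maximum degree three, and its squares again show finitely many pictures. Move the points where edges cross the borders of squares to standard positions, and redraw each picture on a grid of constant side. Adding a margin for $s$ and $t$ gives the grid drawing. □

### 3.2 Construction of the Network

Let $K$ be a track system, let $k\ge1$, and let $G_0$ be a connected graph with a root and terminals. Take copies $K_1,\dots,K_k$ of $K$ and identify the end of each with the start of the next, so that $K_i$ runs from $s_{i-1}$ to $s_i$. We call this graph the *chain*. The network $H=H(K,k,G_0)$ is built as follows.

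1. Subdivide each conflict by a node, its *guard*, and each track by a node, its *anchor*.
2. If $K$ is plane, place a *hub* in each face of the chain. Join each anchor to the hub on each of its two sides by a path of two edges, a *spoke*. Otherwise use a single hub and one spoke per anchor.
3. For $i=1,\dots,k$, attach a copy $G_i$ of $G_0$ by identifying its root with $s_i$.

The root $r$ is the middle node of a spoke at the anchor next to $s_0$. The guards, the hubs and all other middle nodes of spokes are primary customers. The nodes of the chain, the anchors and the terminals of the $G_i$ are secondary customers.

The network has $O(k(|V(K)|+|V(G_0)|))$ nodes, and its only Steiner nodes are those of the $G_i$. It is planar if $K$ is plane and $G_0$ is planar.

**Lemma 4.** *If $K$ has a grid drawing of side $L$ and $G_0$ is a single edge, then $H$ is a minor of a grid of side $O(kL)$.*

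*Proof.* Draw the chain and its $k$ pendant edges in a grid of side $O(kL)$, leaving a free margin. Refine the grid by a factor of four. For each face, take the centers of the old cells in that face, together with the straight paths between centers of adjacent cells that the drawing does not separate. This set is connected, and we contract it to the hub. Place each anchor at the midpoint of an old grid edge on its track. The cell centers on both sides are two steps away, which gives the spokes. □

**Host Graphs**

Let $G$ be any connected graph with $H$ as a minor, possibly $H$ itself. Partition its nodes into connected branch sets $B_v$, $v\in V(H)$. Choose a spanning tree in each branch set and one edge of $G$ representing each edge of $H$. All other edges of $G$ are *surplus*.

The nodes of $B_v$ inherit the type of $v$. In $B_r$, one node is the root and the others are primary customers. We call the resulting network a *host* of $H$, and we identify the edges of $H$ with their representatives.

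**Costs**

The *toll edge* of a marked track is the edge between its specified end and its anchor. Given weights $w\ge0$ on the marked tracks of $K$ and lengths $\ell\ge0$ on $G_0$, we define simple costs $c(w,\ell)$ on a host:

- each copy of an edge $e$ of $G_0$ has length $\ell_e$;
- each copy of the toll edge of a marked track $e$ has length $\rho k\,w_e$;
- surplus edges have length $\rho k$, and all remaining edges have length zero;
- every facility costs $f=2(\rho-1)$.

### 3.3 Solutions of the Network

**Lemma 5.** *Let $Q$ be a valid route of $K$ and $T$ a Steiner tree of $G_0$. Every host has a solution with exactly one facility and no surplus edge that uses precisely the toll edges of $Q$ in each $K_i$ and the edges of $T$ in each $G_i$, all as secondary edges.*

*Proof.* Let $\hat Q$ be the $s_0$-$s_k$ path in $H$ that follows $Q$ in every copy. Let $H'$ be obtained from $H$ by deleting the nodes of $\hat Q$ and of all $G_i$. We claim that $H'$ is connected.

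First consider the hubs in the plane case. A path does not separate the plane, so any two faces are linked by a sequence of faces in which consecutive ones share a track off $\hat Q$ or a conflict. Across such a track, the two hubs are connected through its anchor. A conflict has an end $p$ off $\hat Q$. Both tracks at $p$ are then off $\hat Q$, and we can go around $p$ across these two tracks instead. Thus all hubs lie in one component of $H'$. With a single hub this is trivial.

That component contains all middle nodes of spokes, and hence all anchors off $\hat Q$. Every chain node off $\hat Q$ is adjacent to such an anchor. Every guard is adjacent to such a chain node, because $Q$ is valid. This proves the claim.

Take a spanning tree of $H'$ as the primary subtree. It contains no toll edge, since every toll edge has an end on $\hat Q$. Add as secondary edges the edge from $r$ to its anchor, the path $\hat Q$ and the copies of $T$. In a host, expand each node used to the spanning tree of its branch set. This tree is primary for nodes of $H'$ and secondary otherwise. The only transition node lies in $B_r$. □

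**Lemma 6.** *Suppose that $w\cdot u(Q)\ge1$ for every valid route $Q$, and that $\mathrm{St}(\ell)=1$. Then $\mathrm{OPT}\ge\rho k$ for the costs $c(w,\ell)$ on every host.*

*Proof.* Suppose that a solution costs less than $\rho k$. It uses no surplus edge, so contracting the branch sets maps its paths to walks in $H$.

No copy $K_j$ has a route consisting of secondary edges. Indeed, if such a route were valid, its tolls would cost at least $\rho k$. Otherwise it would contain both ends $p,q$ of a conflict with guard $g$. All four edges of $H$ leaving $\{p,g,q\}$ would then be secondary, and no primary path could reach $B_g$.

Say that a facility *feeds* $G_i$ if a directed secondary path starting at the facility contains an edge of $G_i$. Secondary arcs enter neither the root nor a primary customer. So the corresponding walk in $H$ avoids guards, hubs and middle nodes of spokes, except possibly at its first node $v$.

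The node $v$ is not a hub, since all neighbors of a hub are middle nodes of spokes. Hence, for some $j$, it lies in $G_j$, in the subdivided copy $K_j$, or on a spoke of $K_j$. To reach $G_i$ with $i>j$, the walk would have to contain a route of $K_i$. To reach $G_i$ with $i<j-1$, it would have to contain a route of $K_{i+1}$. Therefore each facility feeds at most two of the $G_i$.

The edges used in $G_i$ connect its terminals to $s_i$, so their length is at least 1. If all of them are primary, they cost at least $\rho$. Otherwise some facility feeds $G_i$, and we charge $f/2=\rho-1$ of its cost to $G_i$. In both cases $G_i$ accounts for a cost of at least $\rho$. The total is at least $\rho k$, a contradiction. □

## 4 Limits on Formulations

### 4.1 The Gap of the Node-Splitting Model

**Theorem 1.** *The gap of SA is exactly $\rho\beta$, both for $\rho$-bounded and for simple costs. On networks without Steiner nodes it is exactly $\rho$, even if they are planar.*

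*Proof.* If $(x^1,x^2,z)$ belongs to *SA*, then $x^1+x^2$ is feasible for the directed cut model. The upper bounds follow as in Lemma 1.

For the lower bounds, let $K$ consist of one switch joined to $s$ and $t$ by tracks. Each side has three inner nodes $p,v,q$, in this order, and a conflict $pq$ drawn outside the switch. No track is marked and no route is valid. Take any $G_0$ and $\ell$ with $\mathrm{St}(\ell)=1$. By Lemma 6, $\mathrm{OPT}\ge\rho k$ on $H(K,k,G_0)$.

In $H$, the inner nodes of a side are $a_1,p,a_2,v,a_3,q,a_4$, where the $a_i$ are anchors. Let $N_1$ contain the nodes $a_1,p,a_2,v$ of all sides, and let $N_2$ contain their nodes $a_3,q,a_4$.

Each of $a_1,a_4$ links the outer hub to the hub inside the switch. Each of $a_2,a_3$ links the latter to the hub enclosed by the conflict. The guard is reached through $a_1,p$ or through $a_4,q$. Hence $\{r\}\cup P\cup N_h$ induces a connected graph for $h=1,2$. Let $x^1$ be the average of two arborescences rooted at $r$ that span these two sets.

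Now consider the $s_0$-$s_k$ path through all upper sides and the one through all lower sides. Add to each the edge from $r$ to its anchor, direct both trees away from $r$, and let $x^2$ be their average. On each $G_i$, let $x^2$ be an optimal point of the directed cut model, of length $\lambda$. Set $z_r=1$ and all other $z_i$ to zero.

All in-degrees are at most one. Each primary customer receives a unit flow in the primary layer. Each inner node of a side receives half a unit in each layer. Every other secondary customer receives a unit in the secondary layer. So this point belongs to *SA*, and it costs $f+k\lambda$.

As $k\to\infty$, the ratio $\rho k/(f+k\lambda)$ tends to $\rho/\lambda$. The supremum of $1/\lambda$ over all $G_0$ and $\ell$ is $\beta$. If $G_0$ is a single edge, then $\lambda=1$ and $H$ is planar without Steiner nodes. □

### 4.2 Arbitrary Compact Formulations

**Theorem 2.** *Let $\beta^*$ be the infimum of the gaps of compact Steiner tree formulations. The infimum of the gaps of compact TLNDF formulations is exactly $\rho\beta^*$, both for $\rho$-bounded and for simple costs. The same identity holds when both problems are restricted to planar graphs.*

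A general formulation may couple the variables of the chain to those of the $G_i$. We therefore cannot combine fractional solutions of the two parts, as we did for *SA*. Instead, we extract a Steiner tree formulation from it.

**Lemma 7.** *For every $0<\eta<1$ there are an integer $k$ and a constant $c>0$ such that the following holds for large $m$. Let $K$ satisfy (1) for a formula $\Phi_m$ of Lemma 2, and let $G_0$ be arbitrary. Suppose that a host of $H(K,k,G_0)$ has a formulation $F$ of size $\sigma\le2^{cm}$ and gap at most $\gamma$ for simple costs. Then $G_0$ has a Steiner tree formulation $Y$ of size at most $2^m(\sigma+2)$ such that*
$$\ell\cdot y\ge(\rho/\gamma-\eta)\,\mathrm{St}(\ell)\qquad\text{for all }y\in Y,\ \ell\ge0.\tag{2}$$

*Proof.* Set $k=\lceil2f/\eta\rceil$ and $\theta=\eta/(2\rho k)$, and take $c$ from Lemma 2 ii). Let $F_0$ consist of the points of $F$ that satisfy $\sum_i z_i=1$ and vanish on all surplus edges.

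For an edge $e=\{i,j\}$, put
$$\bar x_e=\rho(x^1_{ij}+x^1_{ji})+x^2_{ij}+x^2_{ji}.$$
Averaging $\bar x$ over the $k$ copies defines two linear maps: $u$, indexed by the toll edges of $K$, and $y$, indexed by the edges of $G_0$. On $F_0$, the objective for the costs $c(w,\ell)$ equals
$$f+k\,\ell\cdot y+\rho k^2\,w\cdot u.\tag{3}$$
For $w\in W_m$, let $F_w$ be the part of $F_0$ on which $w\cdot u\le\theta$. Define
$$Y=\operatorname{conv}\bigcup_{w\in W_m}y(F_w).$$
Each $y(F_w)$ is bounded, nonnegative and of size at most $\sigma+1$. After discarding the empty ones, we see that $Y$ has size at most $2^m(\sigma+2)$.

*$Y$ contains every Steiner tree $T$.* Let $F_T$ be the part of $F_0$ on which $y$ equals the incidence vector of $T$. The set $u(F_T)$ has size at most $\sigma$. By (1) and Lemma 5, it contains $\mathcal U(\Phi_m)$. By Lemma 2 ii), some point of $F_T$ satisfies $w\cdot u<\theta$ for some $w\in W_m$. This point lies in $F_w$, so $Y$ contains $T$.

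*$Y$ satisfies (2).* The claim is trivial if $\mathrm{St}(\ell)=0$, so scale to $\mathrm{St}(\ell)=1$. Fix $w\in W_m$. By Lemma 2 i), (1) and Lemma 6, we have $\mathrm{OPT}\ge\rho k$ for the costs $c(w,\ell)$. Hence (3) is at least $\rho k/\gamma$ on $F_0$. On $F_w$ this gives
$$\ell\cdot y\ge\rho/\gamma-f/k-\rho k\theta\ge\rho/\gamma-\eta.$$
The inequality passes to the convex hull. □

*Proof of Theorem 2.* Lemma 1 gives the upper bound. Conversely, suppose that a compact TLNDF family has gap at most $\gamma$ for simple costs. Fix $0<\eta<\min\{1,\rho/\gamma\}$, and take $k$ and $c$ from Lemma 7.

Given $G_0$ with $n_0\ge2$ nodes, use the planar family with $m=2\lceil C\log n_0\rceil$ and the plane track system of Lemma 3. Then $H$ has $O(k(n_0+m^2))$ nodes, and it is planar if $G_0$ is. For a sufficiently large constant $C$, its formulation has size $\sigma\le2^{cm}$.

Lemma 7 yields a Steiner tree formulation of size $2^m(\sigma+2)=n_0^{O(1)}$ and gap at most $(\rho/\gamma-\eta)^{-1}$. Letting $\eta\to0$ gives $\beta^*\le\gamma/\rho$. □

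### 4.3 The Size Needed to Pass the Threshold

Without Steiner nodes, the compact model *SA* has gap $\rho$. Any fixed improvement requires, in the worst case, an exponent of the same order as an exact formulation.

**Theorem 3.** *Fix $1\le\gamma<\rho$. There is $c'>0$ such that i) and ii) hold for all sufficiently large $n$ and $\tau$.*

i) *There is a network with $n$ nodes, maximum degree three and no Steiner nodes on which every formulation with gap at most $\gamma$ for simple costs has size at least $2^{c'n}$.*

ii) *On every connected planar graph of treewidth $\tau$ one can choose $r,P,S$, leaving no Steiner nodes, so that every such formulation has size at least $2^{c'\tau}$.*

*Conversely, every network has a linear formulation with gap 1 for all costs and size $2^{O(n)}$. A planar network of treewidth $\tau$ has one of size $2^{O(\tau)}n$.*

*Proof.* Let $G_0$ be a single edge, and choose $0<\eta<\min\{1,\rho/\gamma-1\}$. Then (2) is impossible, because $Y$ contains an optimal tree. By Lemma 7, every formulation with gap at most $\gamma$ on a host of $H(K,k,G_0)$ has size greater than $2^{cm}$. Here $k$ and $c$ depend only on $\rho$ and $\gamma$.

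For i), use the sparse family and a single hub. Then $H$ has $O(m)$ nodes, and only the hub has degree above three. Replace the hub by a path with at most one spoke per node. A suitable $m=\Theta(n)$ and path length give a host with exactly $n$ nodes.

For ii), use the planar family. By Lemmas 3 and 4, $H$ is a minor of a grid of side $O(m)$. A planar graph of treewidth $\tau$ has a grid minor of side $\Omega(\tau)$ [20]. It is therefore a host for some $m=\Omega(\tau)$.

*Exact formulations.* These are obtained by standard methods. Label each node as unused, secondary, primary, or primary with a facility. The root and $P$ must have one of the two primary labels, and $S$ must be used. Allow an arc $ij$ with $j\ne r$ if both ends are primary, or if $j$ is secondary and $i$ is secondary or has a facility. An arc has the technology of its head.

Solutions correspond to arborescences of allowed arcs that span the used nodes. This also admits idle facilities, which do not change the optimum. For a fixed labeling, the arborescences have a compact exact formulation [9]. The convex hull over the at most $4^n$ labelings has size $2^{O(n)}$.

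For planar $G$, view $A$ as the edge set of a connected bridgeless plane multigraph. Its branchwidth is at most $\tau+1$, so it has a sphere cut decomposition of at most that width [8, 21]. This is a rooted binary tree whose leaves are the arcs. For the set $A'$ of arcs below a tree node, the at most $\tau+1$ *boundary nodes* shared by $A'$ and $A\setminus A'$ lie on a simple closed curve separating the two sets.

A partial solution on $A'$ labels the incident nodes and selects a forest of allowed arcs with in-degrees at most one. Every used node other than $r$ and the boundary nodes must have in-degree exactly one. Its *state* records the labels and in-degrees of the boundary nodes and their partition into components. This partition is noncrossing, so there are $2^{O(\tau)}$ states. The states of two partial solutions at sibling tree nodes determine whether their union is a partial solution, and also its state.

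Following [16], introduce a nonnegative variable for each inner tree node and each compatible pair of states of its children. Require total weight one at the root, and require both ends of each tree edge to induce the same distribution on its states. Sampling from the root downward shows that every feasible point is a convex combination of complete solutions. The variables $x^1,x^2,z$ are read from the states at the leaves. The size is $2^{O(\tau)}n$. □

Planar graphs have treewidth $O(\sqrt n)$, and square grids attain this order. So on planar networks the worst-case size needed for any fixed gap $1\le\gamma<\rho$ is $2^{\Theta(\sqrt n)}$.

### 4.4 Efficiently Separable Inequalities

A formulation of exponential size may still be solvable in polynomial time by separation. The same network rules out this route unless P = NP.

**Theorem 4.** *Fix a rational $\rho>1$ and $1\le\gamma<\rho$. It is NP-hard to approximate OPT within a factor $\gamma$, even for simple costs on planar networks without Steiner nodes.*

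*Proof.* We reduce from planar 3-SAT [15]. After the first step in the proof of Lemma 3, the incidence graph is planar with maximum degree three. A layout of polynomial side can then be found in polynomial time [22]. Apply Lemma 3 without marked variables. Let $G_0$ be an edge of length 1, and fix $k$ with $\gamma(f+k)<\rho k$.

If the formula is satisfiable, Lemma 5 gives $\mathrm{OPT}\le f+k$. Otherwise there is no valid route, and Lemma 6 gives $\mathrm{OPT}\ge\rho k$. □

This is tight, since a minimum spanning tree built entirely of primary cables is a $\rho$-approximation.

## 5 Conclusions

For $\rho$-bounded costs, the worst-case gap of compact cost-independent TLNDF formulations can be reduced only by improving formulations for Steiner trees. Without Steiner nodes, the node-splitting model of [11] already has the best gap among linear and semidefinite formulations of size $2^{o(n)}$. On planar networks the same holds for size $2^{o(\sqrt n)}$.

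Our instances have many primary customers and edges of very different lengths. We have not determined the threshold when the number of primary customers is bounded, or when all edge lengths and facility costs lie within a constant factor of each other.
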